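\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\olm}{\bar{\lambda}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar{x}}

\begin{document}

\title{\bf Local Minimizers and Moreau Envelopes\\ in Normed Spaces via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
This paper gives a short proof of the theorem of Khanh, Khoa, Mordukhovich, and Phat on the preservation of local minimizers by Moreau envelopes, including its error bound. One application of the triangle inequality replaces the continuity theory of proximal mappings. The equivalence is obtained in any normed space, without weak lower semicontinuity or the existence of proximal points. The original statement allows too large a range of the envelope parameter; we determine the exact range, and our proof covers all of it. The same argument handles strong local minimizers.

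\medskip
\noindent{\bf Keywords.} Moreau envelopes, local minimizers, quadratic growth, normed spaces.
\end{quote}

\section{Introduction}

The regularization introduced by Moreau \cite{Moreau} replaces an extended-real-valued function $\ph$ by its envelopes $e_\lm\ph$, $\lm>0$. Much of its usefulness in optimization comes from the fact that a lower semicontinuous (l.s.c.) function and its envelopes have the same {\em global} minimizers; see \cite[Example~1.46]{RW}. The question is more delicate for {\em local} minimizers, since every value of $e_\lm\ph$ depends on the behavior of $\ph$ on the whole space.

In $\R^n$, Ahookhosh, Themelis, and Patrinos \cite[Theorem~3.7]{ATP} settled this question for the wider class of Bregman--Moreau envelopes. They showed that local minimality of $\ox$ for a function and for its envelope are equivalent when $\ox$ is its own unique proximal point, and that every local minimizer has the latter property for small $\lm$. Khanh, Khoa, Mordukhovich, and Phat \cite[Theorem~3.5]{KKMP} obtained the equivalence, together with a {\em lower error bound} for the envelope, for prox-bounded and weakly sequentially l.s.c.\ functions on reflexive Banach spaces. They gave a shorter proof for $\R^n$ in \cite[Theorem~3.2]{KKMP2}.

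These are the proofs known to us, and all three pass from $\ph$ to $e_\lm\ph$ in the same way. One takes points $x_k\to\ox$ violating the conclusion, selects proximal points $w_k$ of $x_k$, and reaches a contradiction by showing that $w_k\to\ox$. The work lies in the existence and convergence of $w_k$, which rest on compactness. In \cite{ATP,KKMP2} these facts are quoted from the literature, while in \cite{KKMP} they are derived by means of weak compactness.

The {\em purpose} of this paper is to show that this work can be omitted. Suppose that $\ox$ minimizes $\ph$ on a ball and that $\lm$ is small. For $x$ near $\ox$, the triangle inequality shows that, in the infimum defining $e_\lm\ph(x)$, {\em every point outside the ball does worse than $\ox$ itself}. Both the local minimality of $\ox$ for $e_\lm\ph$ and the error bound follow at once.

One correction to the statement is unavoidable. In \cite[Theorem~3.5]{KKMP}, local minimality is asserted to pass from $\ph$ to $e_\lm\ph$ for every $\lm$ below the threshold of prox-boundedness. This is false already on the real line (Example~\ref{ex}); the statements in \cite{ATP,KKMP2} are not affected. We prove the implication for all $\lm$ below an explicit positive bound $\olm$ and show that it fails for the remaining $\lm$. Thus the theorem of \cite{KKMP} is recovered in every case in which it is true.

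Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:local} contains the proof of the main theorem, followed by the sharpness of the parameter range. Strong local minimizers are treated in Section~\ref{sec:strong}, and Section~\ref{sec:open} records two remaining questions.

\section{Preliminaries}\label{sec:prelim}

Throughout the paper, $X$ is a real {\em normed space}, $\ph\colon X\to(-\infty,\infty]$, and $\ox$ is a point with $\ph(\ox)<\infty$. We write $B_r(x)$ for the open ball with center $x$ and radius $r$, and $d(x;C):=\inf_{w\in C}\|x-w\|$, so that $d(x;\emptyset)=\infty$. For $\lm>0$, the {\em Moreau envelope} of $\ph$ is
\begin{equation}\label{env}
e_\lm\ph(x):=\inf_{w\in X}\Big\{\ph(w)+\frac{1}{2\lm}\|w-x\|^2\Big\},\quad x\in X.
\end{equation}
The possibly empty set of minimizers in \eqref{env} is denoted by $P_\lm\ph(x)$, and its elements are the {\em proximal points} of $x$. Clearly $e_\lm\ph\le\ph$, and $e_\lm\ph$ is nonincreasing in $\lm$.

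The function $\ph$ is {\em prox-bounded} if it has a minorant $\alpha\|\cdot-a\|^2+\beta$ with $\alpha,\beta\in\R$ and $a\in X$. Since $\|w-a\|^2\le2\|w-x\|^2+2\|x-a\|^2$, the envelope $e_\lm\ph$ is then finite on $X$ for small $\lm$. The supremum $\lm_\ph\in(0,\infty]$ of all $\lm$ for which $e_\lm\ph$ is finite on $X$ is the {\em threshold of prox-boundedness}. We also use a second threshold, which depends on $\ox$:
\begin{equation}\label{bar}
\olm:=\sup\Big\{\mu>0\;\Big|\;\ph(w)\ge\ph(\ox)-\frac{1}{2\mu}\|w-\ox\|^2\ \text{ for all }\ w\in X\Big\},\qquad\sup\emptyset:=0.
\end{equation}

\begin{Definition}
The point $\ox$ is a {\em local minimizer} of $\ph$ if $\ph\ge\ph(\ox)$ on some ball $B_\ve(\ox)$. It is a {\em strong local minimizer with modulus} $\sigma>0$ if $\ph\ge\ph(\ox)+\frac{\sigma}{2}\|\cdot-\ox\|^2$ on some ball $B_\ve(\ox)$.
\end{Definition}

By the {\em reflexive case} we mean the setting of \cite{KKMP}, in which $X$ is a reflexive Banach space and $\ph$ is weakly sequentially l.s.c., i.e., $\ph(w)\le\liminf_k\ph(w_k)$ whenever $w_k\to w$ weakly in $X$. The following standard application of the direct method enters the main theorem only to ensure that $d(x;P_\lm\ph(x))$ is finite.

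\begin{Remark}\label{attain}
For $0<\lm<\nu<\lm_\ph$, the definition of $e_\nu\ph$ gives
\begin{equation}\label{coer}
\ph(w)+\frac{1}{2\lm}\|w-x\|^2\ge e_\nu\ph(x)+\Big(\frac{1}{2\lm}-\frac{1}{2\nu}\Big)\|w-x\|^2,
\end{equation}
so every minimizing sequence in \eqref{env} is bounded. In the reflexive case it has a weakly convergent subsequence, whose limit lies in $P_\lm\ph(x)$ because $\ph$ and the norm are weakly sequentially l.s.c. Hence in this case $P_\lm\ph(x)\ne\emptyset$ for all $x\in X$.
\end{Remark}

\section{Preservation of Local Minimizers}\label{sec:local}

Here is the main result.

\begin{Theorem}\label{main}
Let $\ph$ be an l.s.c.\ and prox-bounded function on a normed space $X$, and let $0<\lm<\lm_\ph$. Consider the two properties:

{\bf(i)} $\ox$ is a local minimizer of $\ph$.

{\bf(ii)} $\ox$ is a local minimizer of $e_\lm\ph$.

\noindent
If {\rm(i)} holds, then $\olm>0$. If {\rm(i)} holds and $\lm<\olm$, then {\rm(ii)} holds, and $\ox$ has a neighborhood $U_\lm$ such that
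\begin{equation}\label{eb}
e_\lm\ph(x)-e_\lm\ph(\ox)\ge\frac{1}{2\lm}\|x-w\|^2\quad\text{for all }\ x\in U_\lm,\ w\in P_\lm\ph(x).
\end{equation}
In the reflexive case, this yields
\begin{equation}\label{ebd}
e_\lm\ph(x)-e_\lm\ph(\ox)\ge\frac{1}{2\lm}d^2\big(x;P_\lm\ph(x)\big)\quad\text{for all }\ x\in U_\lm.
\end{equation}
Conversely, {\rm(ii)} implies {\rm(i)} with no further assumptions.
\end{Theorem}

\begin{proof}
After a translation and the addition of a constant, we have $\ox=0$ and $\ph(0)=0$.

Assume (i), say $\ph\ge0$ on $B_\ve(0)$, and put $c:=-e_\lm\ph(0)\in[0,\infty)$. For $\|w\|\ge\ve$,
$$
\ph(w)\ge-c-\frac{1}{2\lm}\|w\|^2\ge-\Big(\frac{c}{\ve^2}+\frac{1}{2\lm}\Big)\|w\|^2.
$$
The resulting lower bound is trivial for $\|w\|<\ve$, and so $\olm>0$.

Now let $\lm<\olm$. Pick $\mu>\lm$ with $\ph\ge-\frac{1}{2\mu}\|\cdot\|^2$, and set $U_\lm:=\{x\mid 2\|x\|<(1-\lm/\mu)\ve\}$. For $x\in U_\lm$ and $\|w\|\ge\ve$, the triangle inequality gives
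\begin{equation}\label{key}
\|w-x\|^2-\|x\|^2\ \ge\ \|w\|\big(\|w\|-2\|x\|\big)\ >\ \frac{\lm}{\mu}\|w\|^2\ \ge\ -2\lm\ph(w).
\end{equation}
This says that the expression minimized in \eqref{env} is strictly larger at $w$ than at $0$. Hence
\begin{equation}\label{loc}
e_\lm\ph(x)=\inf_{w\in B_\ve(0)}\Big\{\ph(w)+\frac{1}{2\lm}\|w-x\|^2\Big\}\quad\text{and}\quad P_\lm\ph(x)\subset B_\ve(0)\quad\text{for }\ x\in U_\lm.
\end{equation}
Since $\ph\ge0$ on $B_\ve(0)$, we get $e_\lm\ph(x)\ge0=e_\lm\ph(0)$, as well as $e_\lm\ph(x)\ge\frac{1}{2\lm}\|w-x\|^2$ for every $w\in P_\lm\ph(x)$. These are (ii) and \eqref{eb}. In the reflexive case such a point $w$ exists by Remark~\ref{attain}, which gives \eqref{ebd}.

Conversely, assume (ii), say $e_\lm\ph(z)\ge e_\lm\ph(0)$ whenever $\|z\|\le r$, where $r>0$. Given $w\in X$, let $z$ be the point of the segment $[0,w]$ with $\|z\|=\min\{r,\|w\|\}$. Then $\|w\|^2=(\|w-z\|+\|z\|)^2\ge\|w-z\|^2+\|z\|^2$, and so
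\begin{equation}\label{seg}
\ph(w)+\frac{1}{2\lm}\|w\|^2\ \ge\ e_\lm\ph(z)+\frac{1}{2\lm}\|z\|^2\ \ge\ e_\lm\ph(0)+\frac{1}{2\lm}\min\{r,\|w\|\}^2.
\end{equation}
Thus any minimizing sequence $\{w_k\}$ for the finite infimum $e_\lm\ph(0)$ converges to $0$. Lower semicontinuity yields $\ph(0)\le\lim_k\ph(w_k)=e_\lm\ph(0)$. Therefore $\ph(x)\ge e_\lm\ph(x)\ge e_\lm\ph(0)\ge\ph(0)$ for $\|x\|\le r$, which is (i).
\end{proof}

\begin{Remark}
Let us compare this proof with the earlier ones. To obtain (ii), the proof in \cite{KKMP} uses a lemma on proximal subgradients, the existence of proximal points, the continuity of $e_\lm\ph$ from \cite{JTZ}, the local boundedness and weak outer semicontinuity of $P_\lm\ph$, and a passage from weak to norm convergence. The proof in \cite{KKMP2} draws the existence and convergence of proximal points from \cite[Theorem~1.25]{RW}, and it uses limiting subdifferentials for the converse. The proof of (ii) above quotes no result and involves no sequences: the whole convergence argument is replaced by the line \eqref{key}.

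The estimate showing that $\olm>0$ is known and appears in the proof of \cite[Theorem~3.2]{KKMP2}. Localizing an infimal convolution by comparison with a fixed competitor is a classical device; the observation made here is that it suffices for this theorem. The idea of moving along a segment in the converse comes from \cite{KKMP}, where the segment ends at a proximal point of $\ox$. Letting it end at an arbitrary point removes the assumption $P_\lm\ph(\ox)\ne\emptyset$ imposed there.
\end{Remark}

The rest of this section is not needed for Theorem~\ref{main}. It shows that nothing is lost by the restriction $\lm<\olm$. First we check that some restriction is necessary; a two-point example of the same kind is mentioned before \cite[Theorem~3.7]{ATP}.

\begin{Example}\label{ex}
Let $\ph(x):=\min\{x^2,(x-2)^2-1\}$ on $\R$. This function is continuous and bounded below, so $\lm_\ph=\infty$, and $\ox=0$ is a local minimizer. Taking the envelope of each parabola gives
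$$
e_\lm\ph(x)=\min\Big\{\frac{x^2}{1+2\lm},\ \frac{(x-2)^2}{1+2\lm}-1\Big\}.
$$
For $\lm\ge3/2$, the envelope coincides on $[0,2]$ with the second term, which is strictly decreasing there. Hence $0$ is not a local minimizer of $e_\lm\ph$, contrary to the statement of \cite[Theorem~3.5]{KKMP}. In the proof of that theorem, the equality $P_\lm\ph(\ox)=\{\ox\}$ is used for all $\lm<\lm_\ph$, whereas \cite[Lemma~3.2]{KKMP} provides it only for small $\lm$.
\end{Example}

The next proposition identifies the exact range of $\lm$. In the reflexive case, this is also the range in which $P_\lm\ph(\ox)=\{\ox\}$, that is, in which the argument of \cite{KKMP} applies.

\begin{Proposition}\label{sharp}
In the setting of Theorem~{\rm\ref{main}}, suppose that {\rm(i)} holds. Then {\rm(ii)} holds if and only if $\lm<\olm$. In the reflexive case, both conditions are equivalent to $P_\lm\ph(\ox)=\{\ox\}$.
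\end{Proposition}

\begin{proof}
As before, let $\ox=0$, $\ph(0)=0$, and $\ph\ge0$ on $B_\ve(0)$. If $\lm<\olm$, then (ii) holds by Theorem~\ref{main}, and $P_\lm\ph(0)=\{0\}$ by \eqref{bar}.

Let $\lm\ge\olm$. Fix $\nu\in(\lm,\lm_\ph)$ and a sequence $\mu_k\downarrow\lm$ in $(\lm,\nu)$. Since $\mu_k>\olm$, there are points $w_k$ with
\begin{equation}\label{bad}
\ph(w_k)+\frac{1}{2\mu_k}\|w_k\|^2<0.
\end{equation}
Then $\ph(w_k)<0$, so $\|w_k\|\ge\ve$. Moreover, $\{w_k\}$ is bounded by \eqref{coer} with $x=0$ and with $\mu_k\le\mu_1<\nu$ in place of $\lm$. Consequently,
$$
\limsup_{k\to\infty}\Big(\ph(w_k)+\frac{1}{2\lm}\|w_k\|^2\Big)\le0.
$$
Suppose that either (ii) or $P_\lm\ph(0)=\{0\}$ holds. Then $e_\lm\ph(0)=0$; for (ii) this was shown at the end of the proof of Theorem~\ref{main}. So $\{w_k\}$ is a minimizing sequence for $e_\lm\ph(0)$. Under (ii), estimate \eqref{seg} forces $w_k\to0$, which contradicts $\|w_k\|\ge\ve$. If $P_\lm\ph(0)=\{0\}$ in the reflexive case, then a subsequence of $\{w_k\}$ converges weakly to $0$ by Remark~\ref{attain}. Weak sequential lower semicontinuity and \eqref{bad} then give $0=\ph(0)\le-\ve^2/(2\mu_1)$, again a contradiction.
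\end{proof}

\section{Preservation of Strong Local Minimizers}\label{sec:strong}

Formula \eqref{loc} also yields the second theorem of \cite{KKMP}, namely \cite[Theorem~4.3]{KKMP}, which is derived there in Hilbert spaces from identities for quadratic shifts. We obtain the same modulus in any normed space. The splitting of the norm used below appears, with other constants, in the proofs of \cite[Theorem~3.7]{ATP} and \cite[Theorem~4.2]{Wang}.

\begin{Theorem}\label{strong}
Let $\ph$ be an l.s.c.\ and prox-bounded function on a normed space $X$, let $\sigma>0$, and let $0<\lm<\lm_\ph$. The following are equivalent:

{\bf(i)} $\ox$ is a strong local minimizer of $\ph$ with modulus $\sigma$, and $\lm<\olm$.

{\bf(ii)} $\ox$ is a strong local minimizer of $e_\lm\ph$ with modulus $\sigma/(1+\sigma\lm)$.

\noindent
In particular, $\ox$ is a strong local minimizer of $\ph$ with modulus $\sigma$ if and only if {\rm(ii)} holds for all sufficiently small $\lm>0$.
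\end{Theorem}

\begin{proof}
Let $\ox=0$ and $\ph(0)=0$. By Theorem~\ref{main} and Proposition~\ref{sharp}, either assertion implies that $0$ is a local minimizer of $\ph$, that $\lm<\olm$, and hence that $e_\lm\ph(0)=0$.

Assume (i), and choose $\ve>0$ with $\ph\ge\frac{\sigma}{2}\|\cdot\|^2$ on $B_\ve(0)$. For $w\in B_\ve(0)$ and $x\in X$, the triangle and Cauchy--Schwarz inequalities give
$$
\|x\|^2\le\big(\|w\|+\|w-x\|\big)^2\le\Big(\frac1\sigma+\lm\Big)\Big(\sigma\|w\|^2+\frac{\|w-x\|^2}{\lm}\Big)\le\frac{2(1+\sigma\lm)}{\sigma}\Big(\ph(w)+\frac{\|w-x\|^2}{2\lm}\Big).
$$
Taking the infimum over $w\in B_\ve(0)$ and applying \eqref{loc} for $x\in U_\lm$, we obtain (ii).

Assume (ii). For $w$ near $0$, put $x:=(1+\sigma\lm)w$. Then
$$
\ph(w)\ge e_\lm\ph(x)-\frac{1}{2\lm}\|w-x\|^2\ge\frac{\sigma(1+\sigma\lm)}{2}\|w\|^2-\frac{\sigma^2\lm}{2}\|w\|^2=\frac{\sigma}{2}\|w\|^2,
$$
which gives (i). The last assertion follows because $\olm>0$ at any local minimizer of $\ph$.
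\end{proof}

\section{Open Questions}\label{sec:open}

The preservation of local and strong local minimizers depends neither on compactness nor on the geometry of the norm. Two related questions are not addressed here.

\medskip
$\bullet$ Does \cite[Theorem~3.7]{ATP} on Bregman--Moreau envelopes extend to infinite dimensions without compactness? Estimates \eqref{key} and \eqref{seg} use the triangle inequality and additivity along segments, which Bregman distances lack.

\medskip
$\bullet$ Can a version of \eqref{loc} that is uniform under small linear perturbations of $\ph$ answer the question raised in \cite[Section~5]{KKMP} about tilt-stable minimizers in infinite dimensions?

\end{document}
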